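\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{A short proof of the a priori error estimate for reconstructed binary-interaction dynamics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the estimate of Albi, Alla and Calzola for the mean-square distance between a stochastic binary-interaction system and its reconstruction from data. The errors in the drift kernel, the diffusion kernel and the pairings are appended to the trajectory error as one constant coordinate. The length of this extended vector controls every term of the error equation, and the theorem follows from three norm bounds and one conditional expectation. No intermediate trajectory, cross-term estimate or auxiliary lemma is needed. The same argument removes the restriction on the time step and the Lipschitz condition on the reconstructed kernels, and gives an exponential rate that does not depend on the number of agents.
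\end{abstract}

\section{Introduction}

Many models of collective behavior describe a population through random encounters between pairs of agents. Such rules underlie the kinetic theory of opinion formation \cite{Tos06,PT13}, as well as random-batch algorithms for large particle systems \cite{JLL20}. In applications the rule is seldom known and has to be inferred from observed trajectories, see for example \cite{BFHM17,LZTM19}. One then needs to know how an error in the inferred rule affects the trajectories it predicts.

For continuous-time models, bounds of this kind were obtained in \cite{LZTM19} for deterministic systems, in \cite[Proposition~2.1]{LMT22} for systems with additive noise, and in \cite[Proposition~3.8]{LWLM24} when the interaction network is also estimated. Albi, Alla and Calzola \cite[Theorem~4.1]{AAC26} treat a discrete binary model in which the drift kernel, the diffusion kernel and the pairings are all reconstructed. They bound the mean-square trajectory error by a multiple of the sum of the three squared reconstruction errors.

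Their proof \cite[Appendix~A]{AAC26}, the only one of this theorem known to us, introduces a third trajectory with the true pairings and the reconstructed kernels. This gives two error recursions. In each of them the square is expanded, the drift, noise and cross terms are bounded separately, and Young's inequality leads to a Gr\"onwall argument. General stability results for stochastic one-step schemes, such as \cite[Lemma~3.5]{BIK16}, suggest another route. They require a stability bound and separate residual bounds, and are themselves proved by weighted Young inequalities and the discrete Gr\"onwall lemma.

Here we compare the two trajectories directly and change the quantity to be estimated. If $e^n$ is the trajectory error and $\varepsilon$ measures the total reconstruction error, we follow the length $w_n$ of the vector $(e^n,\varepsilon)$. A single inequality, valid for both kernels, bounds the drift and the diffusion of $e^n$ by multiples of $w_n$. Hence $\mathbb E[w_n^2]$ grows at most geometrically from $w_0^2=\varepsilon^2$, and subtracting $\varepsilon^2$ gives exactly the estimate of \cite{AAC26}.

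The devices involved are classical. Treating a parameter as a constant state variable is standard for ordinary differential equations \cite[Chapter~V]{Har64}, and our use of $w_n^2$ parallels that of $1+|x|^2$ in moment bounds under linear growth \cite[Chapter~2]{Mao07}. The orthogonal splitting of a step into its conditional mean and its noise is used in \cite{BIK16,AAC26}. The estimate itself is due to \cite{AAC26}. Our contribution is the shorter derivation, with the weaker hypotheses and the better dependence on the number of agents that come with it.

Section~\ref{sec:model} sets up the two dynamics. Section~\ref{sec:estimate} states the estimate and compares it with the original formulation, and Section~\ref{sec:conclusions} contains closing comments. The proof, which uses no outside result, is in Appendix~\ref{app:proof}.

\section{Original and reconstructed binary-interaction dynamics}\label{sec:model}

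We adopt the model of \cite{AAC26}. There are $N$ agents with states in $\mathbb R^d$, so a configuration is a vector in $\mathbb R^{N_d}$, $N_d:=dN$, made of $N$ blocks of length $d$. The system performs $M$ steps of size $\Delta t>0$, and $T:=M\Delta t$. We write $|\cdot|$ for the Euclidean norm of a block, $\|\cdot\|_2$ for that of a full vector and for the induced matrix norm, and $\odot$ for the entrywise product. A radial kernel $F:[0,\infty)\to\mathbb R$ acts agent by agent: for $u=(u_1,\dots,u_N)\in\mathbb R^{N_d}$,
\[
\mathbf F(u):=\bigl(F(|u_1|),\dots,F(|u_N|)\bigr)\otimes\mathbf 1_d\in\mathbb R^{N_d},
\]
that is, each value $F(|u_i|)$ is repeated $d$ times.

The drift and diffusion kernels $P,D$ and their reconstructions $\widehat P,\widehat D$ are fixed Borel functions. The true and reconstructed pairings at step $n$ are matrices $\mathsf S^n,\widehat{\mathsf S}^n$ that permute the $N$ blocks. The two systems start from the same state $X^0=\widetilde X^0$ and are driven by the same noise:
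\begin{align}
X^{n+1}&=X^n+\Delta t\,\mathbf P(u^n)\odot u^n+\sqrt{\Delta t}\,\mathbf D(u^n)\odot\Xi^n,
& u^n&:=\mathsf S^nX^n-X^n,\label{eq:true}\\
\widetilde X^{n+1}&=\widetilde X^n+\Delta t\,\widehat{\mathbf P}(v^n)\odot v^n+\sqrt{\Delta t}\,\widehat{\mathbf D}(v^n)\odot\Xi^n,
& v^n&:=\widehat{\mathsf S}^n\widetilde X^n-\widetilde X^n.\label{eq:rec}
\end{align}
In \cite{AAC26} the vector $\mathbf P(u^n)$ is written $\mathbf P^n$ or $\mathbf P(R^n)$, and similarly for the other kernels.

Let $\mathcal F_n$ be the $\sigma$-algebra generated by $X^0$, the pairings of steps $0,\dots,n$, and $\Xi^0,\dots,\Xi^{n-1}$. The noise $\Xi^n\in\mathbb R^{N_d}$ is independent of $\mathcal F_n$, and its entries have mean zero and variance one. Standard Gaussian increments are a particular case.

\section{A priori error estimate}\label{sec:estimate}

We wish to bound $e^n:=X^n-\widetilde X^n$. Given $L>0$, let $R:=2L\sqrt d$ be the diameter of $[-L,L]^d$, and set
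\[
\delta_P:=\sup_{[0,R]}|P-\widehat P|,\qquad
\delta_D:=\sup_{[0,R]}|D-\widehat D|,\qquad
\eta_S:=\max_{0\le n<M}\|\mathsf S^n-\widehat{\mathsf S}^n\|_2,\qquad
P_{\max}:=\sup_{[0,R]}|P|.
\]
As in \cite{AAC26}, $\eta_S$ enters the estimate as a deterministic number, so for random pairings it denotes any almost sure bound for this maximum. If the noise sequence is independent of the initial state and the pairings, one may instead condition on these and use the realized maximum.

\begin{theorem}\label{thm:main}
Let $P,D$ be Lipschitz on $[0,R]$ with constants $L_P,L_D$, and let $\widehat P,\widehat D$ be bounded on $[0,R]$. If the solutions of \eqref{eq:true}--\eqref{eq:rec} satisfy $X^n,\widetilde X^n\in[-L,L]^{N_d}$ almost surely for $0\le n\le M$, then
\begin{equation}\label{eq:main}
\max_{0\le n\le M}\mathbb E\bigl[\|e^n\|_2^2\bigr]
\le(\delta_P^2+\delta_D^2+\eta_S^2)\,\widehat C_2\bigl(\exp\{\widehat C_1T\}-1\bigr),
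\end{equation}
where, with $K_F:=1+3\sqrt d\,L_F$ for $F\in\{P,D\}$ and $a:=3P_{\max}+2LK_P$,
\[
\widehat C_1:=2a+K_D^2,\qquad \widehat C_2:=N_d\max\{1,L^2\}.
\]
\end{theorem}

See Appendix~\ref{app:proof} for the proof. It does not rely on the remarks below.

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~4.1]{AAC26}, which asserts \eqref{eq:main} for some positive constants depending on the Lipschitz constants and suprema of the kernels, on $L$ and on $N_d$. (To have only these parameters appear, replace $d$ by $N_d\ge d$ in $K_F$.) That theorem assumes in addition that $\Delta t\le1$, that the noise is Gaussian, that the intermediate trajectory stays in the box, and that $\widehat P,\widehat D$ are Lipschitz. Dropping the last condition is useful. The estimator $\widehat D$ of \cite{AAC26} is the square root of a piecewise linear function, so it is not Lipschitz when a zero nodal value is adjacent to a positive one.
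\end{remark}

\begin{remark}
The rate $\widehat C_1$ is independent of $N$, whereas the rate in \cite[Appendix~A]{AAC26} contains terms such as $8N_dL_D^2$. Thus the error per agent, $N^{-1}\mathbb E[\|e^n\|_2^2]$, is bounded uniformly in $N$, as it is for the continuous model in \cite[Proposition~2.1]{LMT22}. The linear growth of \eqref{eq:main} in $N_d$ cannot be improved. Take $X^0=0$, $P=\widehat P=D=0$, equal pairings, independent random signs as noise, and $\widehat D\equiv\delta$ with $0<\delta M\sqrt{\Delta t}\le L$. Then the hypotheses hold and $\mathbb E[\|e^M\|_2^2]=N_d\delta^2T$.
\end{remark}

\begin{remark}
For Gaussian noise the confinement hypothesis, inherited from \cite{AAC26}, is very restrictive. Given $\mathcal F_n$, each entry of $X^{n+1}$ is Gaussian, so it is bounded only if its diffusion coefficient vanishes. Our proof makes no use of this degeneracy, and it also gives a statement without confinement. Let $\tau$ be the first $n$ at which $X^n$ or $\widetilde X^n$ lies outside the box, with $\tau:=M$ if there is none. The one-step inequality \eqref{eq:step} holds on the event $\{\tau>n\}\in\mathcal F_n$, while on its complement $w_{(n+1)\wedge\tau}=w_{n\wedge\tau}$. Hence $\mathbb E[w_{(n+1)\wedge\tau}^2]\le\exp\{\widehat C_1\Delta t\}\,\mathbb E[w_{n\wedge\tau}^2]$, and \eqref{eq:main} holds with $e^{n\wedge\tau}$ in place of $e^n$.
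\end{remark}

\section{Conclusions}\label{sec:conclusions}

Measuring the trajectory error and the reconstruction errors in one Euclidean norm reduces the estimate of \cite{AAC26} to a single geometric growth bound. This bound holds for every time step and requires regularity only of the true kernels. One limitation of the original statement remains: distinct permutation matrices are at distance at least $\sqrt2$, so $\eta_S$ is small only when the pairings coincide. For pairings that agree only in law, it is more natural to compare the distributions of the two systems, as suggested in \cite[Section~4]{AAC26}.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Define $\varepsilon\ge0$ and $w_n\ge0$ by
\[
\varepsilon^2:=\widehat C_2(\delta_P^2+\delta_D^2+\eta_S^2),\qquad
w_n^2:=\|e^n\|_2^2+\varepsilon^2 .
\]
By construction, each of $\|e^n\|_2$, $\sqrt{N_d}\,\delta_P$, $\sqrt{N_d}\,\delta_D$ and $L\sqrt{N_d}\,\eta_S$ is at most $w_n$.

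Fix $n<M$ and write $u=u^n$, $v=v^n$. The difference of \eqref{eq:true} and \eqref{eq:rec} is
\[
e^{n+1}=e^n+\Delta t\,A+\sqrt{\Delta t}\,B\odot\Xi^n,
\]
with
\[
A:=\mathbf P(u)\odot(u-v)+\bigl(\mathbf P(u)-\widehat{\mathbf P}(v)\bigr)\odot v,
\qquad
B:=\mathbf D(u)-\widehat{\mathbf D}(v).
\]

\paragraph{Estimate for $A$ and $B$.}
Since $\|\mathsf S^n\|_2=1$ and $\|\widetilde X^n\|_2\le L\sqrt{N_d}$,
\begin{equation}\label{eq:uv}
\|u-v\|_2=\bigl\|\mathsf S^ne^n-e^n+(\mathsf S^n-\widehat{\mathsf S}^n)\widetilde X^n\bigr\|_2\le3w_n .
\end{equation}
The entries of $u$ and $v$ lie in $[-2L,2L]$, so $|u_i|,|v_i|\in[0,R]$. For $F\in\{P,D\}$ we therefore have $|F(|u_i|)-\widehat F(|v_i|)|\le L_F|u_i-v_i|+\delta_F$. Taking Euclidean norms, with each index $i$ counted $d$ times, gives
\begin{equation}\label{eq:kernel}
\|\mathbf F(u)-\widehat{\mathbf F}(v)\|_2\le\sqrt d\,L_F\|u-v\|_2+\sqrt{N_d}\,\delta_F\le K_Fw_n .
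\end{equation}
For $F=D$ this says $\|B\|_2\le K_Dw_n$. For $F=P$, together with \eqref{eq:uv}, it gives
\begin{equation}\label{eq:A}
\|A\|_2\le 3P_{\max}w_n+2LK_Pw_n=a\,w_n .
\end{equation}

\paragraph{Estimate for $w_n$.}
The vectors $e^n,A,B$ are bounded and $\mathcal F_n$-measurable, and given $\mathcal F_n$ the entries of $\Xi^n$ have mean zero and variance one. Using this, and then the triangle inequality in $\mathbb R^{N_d+1}$, where $(e^n,\varepsilon)$ has length $w_n$, we find
\begin{equation}\label{eq:step}
\begin{aligned}
\mathbb E\bigl[w_{n+1}^2\mid\mathcal F_n\bigr]
&=\bigl\|(e^n,\varepsilon)+\Delta t\,(A,0)\bigr\|_2^2+\Delta t\,\|B\|_2^2\\
&\le\bigl((1+a\Delta t)^2+K_D^2\Delta t\bigr)\,w_n^2
\;\le\;\exp\{\widehat C_1\Delta t\}\,w_n^2 .
\end{aligned}
\end{equation}
The last step is $(1+x)^2+y\le(1+x)^2(1+y)\le\exp\{2x+y\}$ for $x,y\ge0$. Since $w_0=\varepsilon$, taking expectations and iterating yields
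\[
\mathbb E\bigl[\|e^n\|_2^2\bigr]+\varepsilon^2=\mathbb E[w_n^2]\le\varepsilon^2\exp\{\widehat C_1T\},\qquad 0\le n\le M,
\]
which is \eqref{eq:main}. \qed

\end{document}
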